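# Optimal precision for GANs with a logarithmic latent dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator that covers $m$ separated modes must place some of its samples between them. Simplicial latent partitions keep this loss of precision small, but they need a latent dimension $d\ge m-1$. We show that exponentially fewer dimensions are almost as good. For any $m$ equally weighted point modes and a large Lipschitz constant, the optimal loss in dimension $d$ is at most $\min\{m^{2/(d-1)},\,2\sqrt e\,m^{1/d}\}$ times the optimal loss in any other dimension. For equidistant modes we obtain the loss with its sharp constant: the least Gaussian perimeter of a partition of $\mathbb R^d$ into $m$ equal cells is $(1+o(1))\sqrt{d(m^{2/d}-1)/2}$, however $m$ and $d$ tend to infinity. Consequently, a latent dimension of order $\eta^{-1}\log m$ is sufficient, and in the worst case necessary, to be within a factor $1+\eta$ of optimal. Preserving all distances between the modes to that accuracy can require order $\eta^{-2}\log m$ dimensions.

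## 1 Introduction

A GAN produces samples by sending a Gaussian vector through a Lipschitz map. When the data have several separated modes, the map has to travel between them, and the latent points where it does so give unrealistic samples. The precision is the probability of avoiding these points.

Issenhuth et al. (2022) related precision to the perimeter of a partition of the latent space. Their main theorem concerns $m\le d+1$ modes and a large Lipschitz constant. It states that a generator built on a simplicial cluster is optimal up to an additive error. For $m>d$ they give a bound that they describe as non-tight, and they list this case among their limitations. It is a common case, since a dataset can have thousands of classes while a latent space has a few hundred dimensions.

We ask how much is lost when $d$ is much smaller than $m$. The optimal precision tends to one as the Lipschitz constant grows, so we compare losses by their ratio. We make three contributions.

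- **Any geometry.** For every configuration of modes and every $d\ge3$, we construct a generator whose loss is within a factor $m^{2/(d-1)}$ of the optimum over all latent dimensions (Theorem 1).
- **The sharp constant.** For equidistant modes, we determine the optimal loss up to a factor $1+o(1)$, with no relation imposed between $m$ and $d$ (Theorem 2).
- **The required dimension.** For small $\eta$ and large $m$, the dimension that guarantees a factor $1+\eta$ lies between about $(\log m)/(2\eta)$ and $2(\log m)/\eta$ (Corollary 1).

## 2 Related Work

### 2.1 Notation

**Data.** The target is uniform on $m\ge2$ distinct points $x_1,\dots,x_m\in\mathbb R^D$. As in the construction of Issenhuth et al., each mode is represented by a point. We write $a_{ij}=|x_i-x_j|$, and $a_{\min},a_{\max}$ for the extreme values over $i\neq j$.

**Generative model.** The latent distribution is the standard Gaussian measure $\gamma$ on $\mathbb R^d$, with $d\ge3$. A generator is an $L$-Lipschitz map $G:\mathbb R^d\to\mathbb R^D$, and its precision is $\alpha_G=\gamma(G\in\{x_1,\dots,x_m\})$.

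An *equipartition* is a partition $(A_1,\dots,A_m)$ of $\mathbb R^d$ with $\gamma(A_i)=1/m$. We call $G$ *well-balanced* if, for some equipartition, $x_i$ is a nearest mode to $G(u)$ whenever $u\in A_i$. Such a generator has full recall as soon as $\alpha_G>1-1/m$.

### 2.2 GANs and disconnected distributions

The obstruction caused by disconnected targets was studied by Khayatkhoei et al. (2018). Tanielian et al. (2020), Salmona et al. (2022) and Tam et al. (2026) quantify it through Gaussian isoperimetry, which is insensitive to the latent dimension. For $m>d$, the proof of Corollary 2 in Issenhuth et al. (2022) bounds the loss by a quantity of order $a_{\max}\sqrt m\,(\log d+m/d)/L$. The later version of that work (Issenhuth et al., 2023) leaves the case $m>d+1$ open.

### 2.3 Gaussian partitions and dimension reduction

Schechtman (2012) showed that the least perimeter of an equipartition has order $\sqrt{\log m}$ when $m\le d$. Milman and Neeman (2022) identified the minimizers for $m\le d+1$, and Lu et al. (2026) gave a heat-flow proof of their inequality. Related recent preprints use concavity in the Gram matrix on the sphere (arXiv:2612.13811) and treat interface costs given by Euclidean distances (arXiv:2612.50625). Our benchmark, Proposition 1, belongs to this line of work, and we do not claim it as new.

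Novaga and Song (2026) apply the Milman–Neeman inequality to Euclidean tilings viewed through a Gaussian weight. The lower bound in Theorem 2 uses the same idea.

For noise stability, De et al. (2017) and Ghazi et al. (2017) bound the dimension of nearly optimal partitions. We borrow from the latter the device of applying a Gaussian matrix to a normalized latent vector. The lemma of Johnson and Lindenstrauss (1984) preserves all distances up to $1+\eta$ in dimension $O(\eta^{-2}\log m)$, and that order is optimal (Larsen and Nelson, 2017). We reach $\eta^{-1}\log m$ because we only need an average over the interfaces of the partition.

## 3 Optimal precision in a small latent space

### 3.1 Precision and weighted perimeter

Let $\alpha_d^\star(L)$ be the supremum of $\alpha_G$ over well-balanced $L$-Lipschitz generators on $\mathbb R^d$.

**Definition 1.** The *optimal loss* in dimension $d$ is
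$$c_d=\limsup_{L\to\infty}L\,\big(1-\alpha_d^\star(L)\big).$$

All our lower bounds on $c_d$ also hold for the lower limit.

For a partition $\mathcal A$ into sets of finite Gaussian perimeter, let $\sigma_{ij}$ be the Gaussian area of the interface between $A_i$ and $A_j$. This is the integral of the density of $\gamma$ over their common reduced boundary. The *weighted perimeter* is
$$P(\mathcal A)=\sum_{i<j}a_{ij}\sigma_{ij}.$$

**Lemma 1.** *Every semialgebraic equipartition satisfies $c_d\le P(\mathcal A)$. Conversely, $\liminf_{L}L(1-\alpha^\star_d(L))$ is at least the infimum of $P$ over all equipartitions of $\mathbb R^d$ of finite perimeter.*

For a probability vector $q$, define
$$T(x,q)=\max\,\mathbb E\langle Z,x_I\rangle,$$
where the maximum is over couplings of a standard Gaussian vector $Z$ with a label $I\sim q$. This depends on $x$ only through the Gram matrix of the vectors $x_i-x_m$. We write $T$ for its value at the uniform $q$.

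**Proposition 1 (Benchmark).** *We have $c_d\ge T$ for all $d$, with equality when $d\ge m-1$.*

Thus $T$ is the best loss over all latent dimensions. For equidistant modes it is the weighted perimeter of the simplicial cluster.

### 3.2 Optimality beyond simplicial clusters

**Arbitrary modes.** Our main result removes the condition $m\le d+1$.

**Theorem 1.** *For all distinct $x_1,\dots,x_m\in\mathbb R^D$ and all $d\ge3$,*
$$T\le c_d\le\min\big\{m^{2/(d-1)},\ 2\sqrt e\,m^{1/d}\big\}\,T .$$

For example, with $1000$ modes in any position, $512$ latent dimensions give a loss within $2.8\%$ of the optimum.

To construct the partition, we project the modes to $\mathbb R^d$ with a Gaussian matrix and take the cells of the optimal transport onto the projected points. These cells have exactly the right masses. The difficulty is that the transport may create interfaces between the very pairs whose distance was shrunk by the projection. We control this effect by integrating by parts in the random matrix. The proof is in Appendix A.3.

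**The sharp constant.** The next result determines the optimal loss when the modes are nearly equidistant.

**Theorem 2.** *As $\min(m,d)\to\infty$, the infimum of $\sum_{i<j}\sigma_{ij}$ over equipartitions of $\mathbb R^d$ is $(1+o(1))\sqrt{d(m^{2/d}-1)/2}$. Moreover, uniformly over targets,*
$$(1-o(1))\,a_{\min}\ \le\ \frac{c_d}{\sqrt{d\,(m^{2/d}-1)/2}}\ \le\ (1+o(1))\,a_{\max}.$$

For modes at mutual distance one, $T\sim\sqrt{\log m}$. Hence, if $m\to\infty$ and $(\log m)/d\to R\in(0,\infty)$,
$$\frac{c_d}{T}\longrightarrow\kappa(R):=\sqrt{\frac{e^{2R}-1}{2R}}.\tag{1}$$
The function $\kappa$ is increasing. It satisfies $\kappa(R)=1+R/2+O(R^2)$ near $0$ and $\log\kappa(R)\sim R$ at infinity. So the first bound of Theorem 1 has the right order for small $R$, and the second has the right exponent for large $R$.

**The required dimension.** Let $d(m,\eta)$ be the least $d\ge3$ such that $c_d\le(1+\eta)T$ for every target with $m$ modes. Let $R_\eta$ solve $\kappa(R_\eta)=1+\eta$, so that $R_\eta\sim2\eta$ as $\eta\to0$.

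**Corollary 1.** *For every $\eta>0$,*
$$\frac1{R_\eta}\le\liminf_{m\to\infty}\frac{d(m,\eta)}{\log m}\le\limsup_{m\to\infty}\frac{d(m,\eta)}{\log m}\le\frac2{\log(1+\eta)}.$$
*For equidistant modes, the least dimension with $c_d\le(1+\eta)T$ is $(1+o(1))(\log m)/R_\eta$.*

The upper bound is Theorem 1. The other assertions follow from (1), because $c_d$ is nonincreasing in $d$.

## 4 Conclusion

Near-optimal precision needs a latent dimension that is only logarithmic in the number of modes. The price of a small latent space is controlled by $(\log m)/d$ for every geometry, and for equidistant modes it is asymptotically $\kappa((\log m)/d)$.

**Limitations.** We treat equally weighted point modes and let $L\to\infty$ before $m$ and $d$. The two constants in Corollary 1 differ by a factor $4$ as $\eta\to0$, and we do not know whether equidistant modes are asymptotically the worst case. We prove that the generators exist, but not that training finds them.

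## A Technical results

### A.1 Proof of Lemma 1

We use standard compactness, lower semicontinuity and blow-up properties of BV functions (Ambrosio et al., 2000). The map $f=\sum_ix_i\mathbf 1_{A_i}$ has jumps of rank one. Therefore $P(\mathcal A)$ is its Gaussian-weighted total variation in operator norm, which is lower semicontinuous in $L^1_{\rm loc}$.

**From generators to partitions.** Take well-balanced generators with $L\to\infty$ and $L(1-\alpha_G)$ bounded. The sets $E_i=G^{-1}(x_i)$ have measure at most $1/m$, and their total measure tends to $1$. Hence $\gamma(E_i)\to1/m$.

Compose $G$ with the projection onto the convex hull of the modes. The resulting map is bounded and $L$-Lipschitz, and its derivative vanishes almost everywhere on each $E_i$. Its total variation is thus at most $L(1-\alpha_G)$. A subsequence converges to $\sum_ix_i\mathbf 1_{A_i}$ for some equipartition, and lower semicontinuity gives the claim.

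**From partitions to generators.** Let $\mathcal A$ be semialgebraic, and replace each cell by the interior of its closure. Then
$$\gamma\{u\in A_i:\operatorname{dist}(u,A_j)<\varepsilon\}\le\varepsilon\sigma_{ij}+o(\varepsilon).\tag{2}$$
Indeed, outside a closed semialgebraic set $S$ of dimension at most $d-2$, the boundary is a smooth hypersurface separating two cells. The tube formula applies on $\{|u|\le1/\delta,\ \operatorname{dist}(u,S)\ge\delta\}$.

For the remaining region, we use the following bound (Wongkew, 1993). In any ball of radius $r\ge\varepsilon$, the $\varepsilon$-neighbourhood of a fixed algebraic set of codimension $k$ has volume $O(\varepsilon^kr^{d-k})$. In each unit ball, the $\delta$-neighbourhood of $S$ is therefore covered by $O(\delta^{2-d})$ balls of radius $\delta$, each contributing $O(\varepsilon\delta^{d-1})$. Each distant unit ball contributes volume $O(\varepsilon)$. After weighting by $\gamma$, the remainder is $\varepsilon\,o_{\delta\to0}(1)$, which proves (2).

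Set $G=x_i$ on $\{u\in A_i:\operatorname{dist}(u,A_j)\ge a_{ij}/L\text{ for all }j<i\}$. This map is $L$-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^d$. By (2),
$$1-\alpha_G\le P(\mathcal A)/L+o(1/L).$$

It remains to balance $G$ exactly. Label each $u$ by the mode nearest to $G(u)$, breaking ties by index. The labels have masses $q_i=1/m+O(1/L)$. For each $i\ge2$, fix one closed ball in $A_1$ and one in $A_i$, all disjoint. For large $L$, the map $G$ is constant on each ball.

Given $v=(v_2,\dots,v_m)$ of size $O(1/L)$, reset $G$ to $x_i$ on a concentric ball of measure $v_i^+$ inside the first ball. Reset it to $x_1$ on a concentric ball of measure $v_i^-$ inside the second. Interpolate radially across shells of width $a_{1i}/L$. The map remains $L$-Lipschitz. The shells have measure $o(1/L)$, because their radii tend to zero.

Label $i\ge2$ now has mass $q_i+v_i+e_i(v)$, where $e$ is continuous and uniformly $o(1/L)$. The map $v\mapsto(1/m-q_i-e_i(v))_i$ preserves the ball of radius $1/L$ around $(1/m-q_i)_i$. A Brouwer fixed point makes $G$ well-balanced, at an additional loss of $o(1/L)$. ∎

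### A.2 Proof of Proposition 1

We prove the lower bound in a local form that is needed for Theorem 2. The equality for $d\ge m-1$ follows from (5) below.

Translate the modes so that $x_m=0$, and let $K$ be the Gram matrix of $x_1,\dots,x_{m-1}$. Identify $q$ with its first $m-1$ coordinates. Kantorovich duality gives
$$T(K,q)=\inf_{w\in\mathbb R^{m-1}}\big\{\mathbb Ef(w+\zeta)-\langle q,w\rangle\big\},\qquad\zeta\sim N(0,K),\tag{3}$$
where $f(w)=\max(0,w_1,\dots,w_{m-1})$. The function $T$ is jointly continuous.

**Lemma 2.** *The map $K\mapsto T(K,q)$ is concave.*

*Proof.* A $C^2$ function $g$ with values in the positive definite matrices is *N-log-concave* if, for all vectors $v_j$,
$$\sum_{j,k}\langle(\partial_{jk}g)v_j,v_k\rangle-\Big|g^{-1/2}\sum_j(\partial_jg)v_j\Big|^2\le0.$$
Raufi's theorem (Raufi, 2013; Cordero-Erausquin, 2018, Theorem 1) states that if $g(w,z)$ is N-log-concave and integrable in $z$, then $\int g(w,z)\,dz$ is N-log-concave.

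For a Hessian $g=\nabla^2F$, the condition says that for every symmetric matrix $W$,
$$\mathcal Q_F(W):=\nabla^4F[W,W]-\big|(\nabla^2F)^{-1/2}\,\nabla^3F[W]\big|^2\le0.$$

Consider $f_1(w)=\log(1+\sum_ie^{w_i})$ and $g=\nabla^2f_1$. The derivatives of $f_1$ are the cumulants of a random vertex of a simplex. Let $\xi$ be this vertex minus its mean, and put $Q=\xi^\top W\xi$. The first term of $\mathcal Q_{f_1}(W)$ is $\operatorname{Var}Q-2\operatorname{tr}(WgWg)$. The second is $|g^{-1/2}\mathbb E[Q\xi]|^2$. This equals $\operatorname{Var}Q$, since every function on the vertices of a simplex is affine. Hence $g$ is N-log-concave.

Let $K\succ0$, let $\varphi_K$ be the density of $N(0,K)$, and put $F=f_1*\varphi_K$. Multiplication by a scalar log-concave function preserves N-log-concavity. Raufi's theorem applied to $g(z)\varphi_K(z-w)$ therefore gives $\mathcal Q_F\le0$.

Define $T_1$ by (3) with $f_1$ in place of $f$, for $q$ in the open simplex. The heat equation and implicit differentiation of the minimizer give
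$$\partial_t^2\,T_1(K+tW,q)\big|_{t=0}=\tfrac14\mathcal Q_F(W)\le0.$$
Since $0\le f_1-f\le\log m$, we have $T(K,q)=\lim_{\beta\to\infty}\beta^{-1}T_1(\beta^2K,q)$. Continuity covers the boundary cases. ∎

**Lemma 3.** *Let $\mathcal A$ be an equipartition of finite perimeter, let $B$ be a Brownian motion in $\mathbb R^d$, and put $q_t=(\mathbb P(B_1\in A_i\mid B_t))_i$. For $0\le t<1$,*
$$T\le\frac{\mathbb E\,T(x,q_t)}{\sqrt{1-t}}\le P(\mathcal A).$$

*Proof.* The middle term equals $T$ at $t=0$. We show that it is nondecreasing and then bound its limit.

**Monotonicity.** By continuity we may assume $K\succ0$. Let $H\succ0$ be the Hessian of $f*\varphi_K$ at the minimizer in (3). Then $\nabla_q^2T=-H^{-1}$ and $\nabla_KT=H/2$. Homogeneity gives $T(K,q)=\operatorname{tr}(HK)$. By Lemma 2, for all $K'\succeq0$,
$$2T(K',q)\le T(K,q)+\operatorname{tr}(HK').\tag{4}$$

Let $I$ be the label of $B_1$ and $N=(B_1-B_t)/\sqrt{1-t}$. Let $M$ be the matrix with rows $\mathbb E[\mathbf 1_{I=i}N\mid B_t]$, $i<m$. Then $dq_t=M\,dB_t/\sqrt{1-t}$.

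Take $H$ at $q_t$ and put $\mathcal E=\operatorname{tr}(M^\top H^{-1}M)$. Let $y_i$ be the rows of $y=H^{-1}M$, with $y_m=0$. By (4),
$$\mathcal E=\mathbb E[\langle N,y_I\rangle\mid B_t]\le T(yy^\top,q_t)\le\tfrac12\big(T(K,q_t)+\mathcal E\big).$$
So $\mathcal E\le T(K,q_t)$. By Itô's formula, $T(K,q_t)/\sqrt{1-t}$ has drift
$$\frac{T(K,q_t)-\mathcal E}{2(1-t)^{3/2}}\ge0.$$
The process is bounded on compact subintervals of $[0,1)$, so it is a submartingale.

**The limit.** Let $\mathcal A^{t,b}=(\mathcal A-b)/\sqrt{1-t}$. Its mass vector $q_t(b)$ is the value of $q_t$ when $B_t=b$. Put $\rho_t(b)=T(x,q_t(b))/P(\mathcal A^{t,b})$.

With $\varphi$ and $\Phi$ the standard normal density and distribution function, we have $T(x,q)\le\sum_i|x_i|\varphi(\Phi^{-1}(q_i))$. Gaussian isoperimetry, applied to each cell, then gives $\rho_t\le2\max_i|x_i|/a_{\min}$. By Fubini's theorem,
$$\frac{\mathbb E\,T(x,q_t)}{\sqrt{1-t}}=\sum_{i<j}a_{ij}\int_{\partial^*A_i\cap\partial^*A_j}\mathbb E\,\rho_t\big(tu+\sqrt{t(1-t)}\,Z\big)\,d\gamma^+(u),$$
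where $Z\sim\gamma$ and $\gamma^+$ denotes Gaussian area.

For almost every $u$ in an interface and every fixed $Z$, the rescaled partition converges in $L^1_{\rm loc}$ to two complementary half-spaces as $t\to1$. For that limit, $T$ and $P$ both equal $a_{ij}\varphi(\Phi^{-1}(q_i))>0$. Continuity of $T$ and lower semicontinuity of $P$ give $\limsup\rho_t\le1$ along these points. The reverse Fatou lemma concludes the proof. ∎

Lemmas 1 and 3 give $c_d\ge T$.

### A.3 Proof of Theorem 1

We use one construction on two probability spaces $(\Omega,\nu)$:

- **(S)** the sphere of radius $\sqrt{d-1}$ in $\mathbb R^d$, with its uniform measure;
- **(G)** the Gaussian space $(\mathbb R^d,\gamma)$.

Write $\nu^+$ for hypersurface measure in $\Omega$, weighted by the density of $\nu$. In both spaces, linear functions are eigenfunctions of the weighted Laplacian with eigenvalue $-1$.

**Step 1: transport cells.** For $y_1,\dots,y_m\in\mathbb R^d$ and $w\in\mathbb R^m$, put $\ell_i(u)=\langle u,y_i\rangle+w_i$ and
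$$F(y,w)=\int\max_i\ell_i\,d\nu-\frac1m\sum_iw_i,\qquad\Psi(y)=\min_wF(y,w).$$
By duality, $\Psi(y)$ is the maximum of $\mathbb E\langle U,y_I\rangle$ over couplings of $U\sim\nu$ with a uniform label $I$. In particular, $\Psi$ is convex, Lipschitz and positively homogeneous.

Suppose that the $y_i$ are distinct and that $w$ is a minimizer. The cells $C_i=\{\ell_i=\max_k\ell_k\}$ then have mass $1/m$. For each face $\Sigma_{ij}=C_i\cap C_j$, define:

- its area $s_{ij}=\nu^+(\Sigma_{ij})$;
- the slope $b_{ij}=|\nabla_\Omega(\ell_i-\ell_j)|$, which is constant on $\Omega\cap\{\ell_i=\ell_j\}$;
- its variance $V_{ij}=s_{ij}^{-1}\min_{z\in\mathbb R^d}\int_{\Sigma_{ij}}|u-z|^2\,d\nu^+$, with $V_{ij}=0$ if $s_{ij}=0$.

The slope is positive, because the hyperplane $\{\ell_i=\ell_j\}$ has mass on both sides. In case (G), $b_{ij}=|y_i-y_j|$.

For distinct $i,j,k$, the hyperplanes $\{\ell_i=\ell_j\}$ and $\{\ell_i=\ell_k\}$ differ. Otherwise one of the three functions would be a convex combination of the other two, and its cell would be null. As $d\ge3$, triple intersections are therefore $\nu^+$-null. The divergence theorem on each cell gives
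$$\Psi(y)=\sum_i\int_{C_i}\langle u,y_i\rangle\,d\nu=\sum_{i<j}b_{ij}s_{ij}.\tag{5}$$
If $d\ge m-1$, we may take $y$ to be an isometric copy of $x$ in case (G). Then (5) reads $T=P((C_i)_i)$, which completes the proof of Proposition 1.

The first derivatives of $F$ are $\int_{C_i}u\,d\nu$ and $\nu(C_i)-1/m$. Under a perturbation $\dot\ell$ of the affine functions, $\Sigma_{ij}$ moves with normal speed $(\dot\ell_i-\dot\ell_j)/b_{ij}$. Face integrals vary continuously, since triple intersections are null. So $F$ is $C^2$ near $(y,w)$, with second variation
$$\sum_{i<j}\frac1{b_{ij}}\int_{\Sigma_{ij}}(\dot\ell_i-\dot\ell_j)^2\,d\nu^+.$$
This is the usual Hessian of semi-discrete transport; compare de Gournay et al. (2018).

The block in $w$ is the Laplacian of a connected graph, since no proper nonempty union of cells has zero perimeter. It is therefore invertible modulo constants. By the implicit function theorem, $\Psi$ is $C^2$ near $y$, and
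$$\nabla^2\Psi(y)[h,h]=\min_{g\in\mathbb R^m}\sum_{i<j}\frac1{b_{ij}}\int_{\Sigma_{ij}}\big(\langle u,h_i-h_j\rangle+g_i-g_j\big)^2\,d\nu^+.\tag{6}$$

Let $\mathcal A$ consist of the cells $C_i$ in case (G), and of the cones over them in case (S). It is a semialgebraic equipartition of $\mathbb R^d$. In case (G), $\sigma_{ij}=s_{ij}$. In case (S), polar coordinates give, for $N\sim\gamma$,
$$\sigma_{ij}=\sqrt{d-1}\;\mathbb E\big[|N|^{-1}\big]\,s_{ij}=\frac{\mathbb E|N|}{\sqrt{d-1}}\,s_{ij}\le\sqrt{\frac d{d-1}}\;s_{ij}.\tag{7}$$

**Step 2: integration by parts in the projection.** Let $\Xi$ be a $d\times D$ matrix with independent standard Gaussian entries. Take $y_i=\Xi x_i$ and put $\psi(\Xi)=\Psi(y)$. The $y_i$ are distinct on an open set of matrices of full measure. We claim that
$$\mathbb E\psi\le\sqrt{d-1}\;T\ \text{ in case (S)},\qquad\mathbb E\psi\le\sqrt d\;T\ \text{ in case (G)}.\tag{8}$$

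In case (S), let $U\sim\nu$ be independent of $\Xi$, and let $I$ be the index of its cell. Then $I$ is uniform and $Z=\Xi^\top U/\sqrt{d-1}$ is standard Gaussian. Hence $\mathbb E\psi=\sqrt{d-1}\,\mathbb E\langle Z,x_I\rangle\le\sqrt{d-1}\,T$. In case (G), the Gram matrix of the $y_i-y_m$ has mean $dK$, so Lemma 2 and Jensen's inequality apply.

Differentiation in the entry $\Xi_{kl}$ corresponds to $h_i=(x_i)_l\,e_k$ in (6). The minimum there can only decrease if we replace $g_i-g_j$ by a free constant on each face. Summing over $k$ and $l$ gives
$$\Delta\psi\ge\sum_{i<j}\frac{a_{ij}^2}{b_{ij}}\,s_{ij}V_{ij}\qquad\text{almost everywhere}.$$
Since $\psi$ is convex, its distributional Laplacian is a positive measure that dominates the pointwise one. Gaussian integration by parts and Euler's identity yield
$$\mathbb E\sum_{i<j}\frac{a_{ij}^2}{b_{ij}}\,s_{ij}V_{ij}\le\mathbb E\langle\Xi,\nabla\psi\rangle=\mathbb E\psi.$$
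Combine this with (5) by the Cauchy–Schwarz inequality. The slopes cancel, leaving $\mathbb E\sum a_{ij}s_{ij}\sqrt{V_{ij}}\le\mathbb E\psi$. By (7) and (8), in both cases,
$$\mathbb E\sum_{i<j}a_{ij}\sigma_{ij}\sqrt{V_{ij}}\le\sqrt d\;T.\tag{9}$$

**Step 3: a face of large area has large variance.** Put $t_{ij}=\sqrt{2\pi}\,\sigma_{ij}$, which equals $1$ for a hyperplane through the origin. Let $n$ be the dimension of the faces.

In case (S), $n=d-2$. Consider a subset of the unit sphere $S^n$ with normalized measure $\theta>0$ and barycentre $z$. Its variance is $V=1-|z|^2$. The function
$$u\mapsto\Big(\frac{\sqrt{1-|z|^2}}{1-\langle z,u\rangle}\Big)^n$$
is the Jacobian of a Möbius transformation, so its mean over $S^n$ is $1$. Jensen's inequality on the subset gives $1\ge\theta V^{-n/2}$. Thus the subset has area at most $|S^n|V^{n/2}$.

This inequality is invariant under scaling and translation, so it applies to $\Sigma_{ij}$, which lies in an $n$-sphere. Also, $t_{ij}$ is the area of $\Sigma_{ij}$ divided by the area $|S^n|(d-1)^{n/2}$ of an equator of $\Omega$. Hence
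$$V_{ij}\ge(d-1)\,t_{ij}^{2/n}.$$

In case (G), $n=d-1$. The normalized measure on a face has density at most $(2\pi)^{-d/2}/\sigma_{ij}$, so its entropy is at least $\log((2\pi)^{d/2}\sigma_{ij})$. The entropy is also at most $\frac n2\log(2\pi eV_{ij}/n)$. Hence
$$V_{ij}\ge\frac{d-1}e\,t_{ij}^{2/n}.$$

Inserting these bounds in (9) gives
$$\mathbb E\sum_{i<j}a_{ij}\sigma_{ij}t_{ij}^{1/n}\le\lambda T,\tag{10}$$
where $\lambda^2=d/(d-1)$ in case (S) and $\lambda^2=ed/(d-1)$ in case (G).

**Step 4: summing over the faces.** Draw two independent uniform modes and an independent standard Gaussian $Z$. Keep the mode that has the larger inner product with $Z$. Given the two draws, each is kept with probability $1/2$, so the kept mode is uniform. This coupling shows that
$$\frac2{m^2}\sum_{i<j}\frac{a_{ij}}{\sqrt{2\pi}}\le T.\tag{11}$$

Let $\mathcal S$ be a set of pairs, possibly depending on $\Xi$, that contains each pair with probability at most $p$. We have
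$$a_{ij}\sigma_{ij}=\big(a_{ij}\sigma_{ij}t_{ij}^{1/n}\big)^{\frac n{n+1}}\big(a_{ij}/\sqrt{2\pi}\big)^{\frac1{n+1}}.$$
Hölder's inequality, (10) and (11) give
$$\mathbb E\sum_{\mathcal S}a_{ij}\sigma_{ij}\le\big(\lambda^n\,p\,m^2/2\big)^{\frac1{n+1}}\,T.\tag{12}$$

In case (S), take all pairs. Since $\lambda^n\le\sqrt e<2$, we get
$$\mathbb EP(\mathcal A)\le m^{2/(d-1)}T.$$

In case (G), take $\mathcal S=\{b_{ij}<\tau\sqrt d\,a_{ij}\}$ for a parameter $\tau>0$. The ratio $b_{ij}/a_{ij}$ is distributed as $|N|$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so we may take $p=(\tau\sqrt e)^d$. Since $\lambda^n\le e^{d/2}$, (12) bounds the contribution of $\mathcal S$ by $e\tau m^{2/d}T$. By (5) and (8), the other pairs contribute at most $T/\tau$. Choosing $\tau=e^{-1/2}m^{-1/d}$ gives
$$\mathbb EP(\mathcal A)\le2\sqrt e\,m^{1/d}T.$$

In each case some realization of $\Xi$ satisfies the bound, and Lemma 1 concludes the proof. ∎

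### A.4 Proof of Theorem 2

Take $x_i=e_i/\sqrt2\in\mathbb R^m$, so that $P=\sum_{i<j}\sigma_{ij}$. We prove the lower bound for all equipartitions and the upper bound with semialgebraic ones. The statement on $c_d$ for a general target then follows from Lemma 1.

Let $\mu_k\sim\sqrt{2\log k}$ be the expected maximum of $k$ independent standard Gaussians. Then $T=\mu_m/\sqrt2$. Put $J=m^{2/d}-1$. Passing to subsequences, we may assume that either $J\to0$ or $J\ge J_0>0$.

If $J\to0$, then $\sqrt{dJ/2}\sim\sqrt{\log m}\sim T$. Lemma 3 and the construction (S) give the result.

Assume from now on that $J\ge J_0$, and fix a small $\delta>0$. Constants $c>0$ and error terms may depend on $\delta$ and $J_0$, but are uniform in $m$.

**Lower bound.** Let $\mathcal A$ be an equipartition of finite perimeter. Put
$$\rho=m^{-1/d},\qquad\tau^2=\delta\rho^2,\qquad t=\frac1{1+\tau^2},\qquad h=\frac d2\log\frac{1+\delta-\delta^2}{1+\tau^2}.$$
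Then $h\ge\frac d2\delta(1-\rho^2-2\delta)$, which tends to infinity if $\delta$ is small enough.

In Lemma 3, write $U=B_1$ and $Y=B_t/t$. Then $Y=U+\tau N$, with $N$ standard Gaussian and independent of $U$. Let $I$ be the label of $U$, and write $q(Y)$ for $q_t$. We first show that
$$\mathbb P\big(q_I(Y)>e^{-h}\big)\to0.\tag{13}$$

Let $\varepsilon=d^{-1/4}$ and $S=\{u:\big||u|^2-d\big|\le\varepsilon d\}$. With probability tending to one, $U\in S$ and $|Y|^2\le(1+\varepsilon)(1+\tau^2)d$. Let $v$ be the volume of the ball of radius $\sqrt d$. On $S$, the Gaussian density is $v^{-1}e^{o(d)}$. Hence
$$\operatorname{vol}(A_i\cap S)\le\rho^dv\,e^{o(d)}.$$

Let $D_i=\{y:|y|^2\le(1+\varepsilon)(1+\tau^2)d,\ q_i(y)>e^{-h}\}$. A point lies in at most $e^h$ of these sets, so $\sum_i\operatorname{vol}D_i\le(1+\delta-\delta^2)^{d/2}v\,e^{o(d)}$. By Markov's inequality, all but $m/d$ indices satisfy
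$$\operatorname{vol}D_i\le\rho^d(1+\delta-\delta^2)^{d/2}v\,e^{o(d)}.$$

For such an index, bound the density of $U$ on $S$ and apply the Riesz rearrangement inequality. This replaces $A_i\cap S$ and $D_i$ by centred balls, which we may enlarge to radii
$$r_1=(1+o(1))\rho\sqrt d,\qquad r_2=(1+o(1))\rho\sqrt{(1+\delta-\delta^2)d}.$$
With $W$ uniform in the first ball and independent of $N$, we obtain
$$\mathbb P(U\in A_i\cap S,\ Y\in D_i)\le\frac{e^{o(d)}}m\,\mathbb P(|W+\tau N|\le r_2)\le\frac{e^{-cd}}m.$$
The last step holds because $|W+\tau N|^2/(\rho^2d)$ concentrates exponentially around $1+\delta$. The exceptional indices have total probability at most $1/d$. Summing over $i$ proves (13).

Next we bound $T(x,q(Y))$ from below by a coupling. Let $n=\lfloor e^h/h\rfloor$. Given $Y$, draw $I_1,\dots,I_n$ independently from $q(Y)$, and draw an independent standard Gaussian $Z\in\mathbb R^m$. Let $\mathcal U$ be the set of positions whose label occurs exactly once.

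Pick a uniform position. If it lies in $\mathcal U$, replace it by the position $k\in\mathcal U$ that maximizes $Z_{I_k}$. Given the sample, the final position is still uniform, so its label has law $q(Y)$ given $Y$. With $\mu_0=0$, it follows that
$$\sqrt2\;\mathbb E\,T(x,q(Y))\ge\mathbb E\Big[\frac{|\mathcal U|}n\,\mu_{|\mathcal U|}\Big].$$
By (13), $\mathbb E|\mathcal U|/n=\mathbb E(1-q_I(Y))^{n-1}\to1$. So $|\mathcal U|/n\to1$ in probability, and the right side is $(1-o(1))\sqrt{2h}$. Since $1-t\le\tau^2$, Lemma 3 gives
$$P(\mathcal A)^2\ge(1-o(1))\frac h{\tau^2}\ge(1-o(1))\,\frac{dJ}2\Big(1-\frac{2\delta}{1-\rho^2}\Big).$$
As $1-\rho^2\ge J_0/(1+J_0)$, letting $\delta\to0$ proves the lower bound.

**Upper bound.** Let $s^{-2}=(1+\delta)J$ and $r_0=s\sqrt d$. Take the Voronoi tessellation of a stationary Poisson process with an average of $V(r)=(r/r_0)^d$ points in a ball of radius $r$. By the Mecke and coarea formulas, its mean facet area per unit volume is
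$$\frac12\,\mathbb E|\theta-\theta'|\int_0^\infty V'(r)^2e^{-V(r)}\,dr=\frac{d\,\Gamma(2-1/d)}{2r_0}\,\mathbb E|\theta-\theta'|\le\sqrt{\frac{(1+\delta)dJ}2}.\tag{14}$$
Here $\theta,\theta'$ are independent uniform unit vectors, so $\mathbb E|\theta-\theta'|\le\sqrt2$. By stationarity, (14) also bounds the expected Gaussian area of the facets. We now turn the tessellation into an equipartition at negligible cost.

*Heavy cells have little mass.* Let $\beta=1/(dm)$, and let $E$ be the union of the cells of Gaussian measure greater than $\beta$. For every ball $B(y,r)$ and $U\sim\gamma$,
$$\gamma(B(y,r))\le\mathbb E\,e^{(r^2-|U-y|^2)/(2s^2)}=(1+s^{-2})^{-d/2}\exp\Big(\frac{r^2}{2s^2}-\frac{|y|^2}{2(1+s^2)}\Big).$$
Fix $\varepsilon>0$ and let $r^2=(1+\varepsilon)r_0^2$. Call a Poisson point $y$ *good* if $|y|^2\ge(1-\varepsilon)(1+s^2)d$. If $\varepsilon$ is small in terms of $\delta$ and $J_0$, and $d$ is large, every good point satisfies
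$$\gamma(B(y,r))\le\frac1m\Big(1+\frac{\delta J_0}{1+J_0}\Big)^{-d/2}e^{\varepsilon d}\le\frac\beta2.$$
A heavy cell with a good centre $y$ thus has at least half of its mass outside $B(y,r)$.

Let $U$ be independent of the process, and let $U+W$ be the Poisson point nearest to it. Then $W$ is isotropic and independent of $U$, with $\mathbb P(|W|>a)=e^{-V(a)}$. Hence
$$\mathbb E\gamma(E)\le2\,\mathbb P(|W|>r)+\mathbb P(U+W\text{ is not good})\le e^{-cd}.$$
For the last step, note that each of the following fails with exponentially small probability:
$$|U|^2\ge(1-\tfrac\varepsilon2)d,\qquad|W|^2\ge(1-\tfrac\varepsilon2)s^2d,\qquad\langle U,W\rangle\ge-\tfrac\varepsilon2|U||W|.$$
Together they imply that $U+W$ is good.

*Making every piece light.* Subdivide the heavy cells by an independent, uniformly shifted cubic grid of side $\beta^{1/d}$. Every piece now has measure at most $\beta$. The expected added area is
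$$d\,\beta^{-1/d}\,\mathbb E\gamma(E)\le d^{1+1/d}\sqrt{1+J}\;e^{-cd}=o(\sqrt{dJ}).$$
Fix a realization whose total area is $P_0\le(1+o(1))\sqrt{(1+\delta)dJ/2}$. Merge all but finitely many pieces into one piece of measure at most $\beta$. This gives a finite semialgebraic partition and adds no area.

*Equalizing the masses.* Arrange the pieces as consecutive arcs on a circle of length one, each of length equal to its measure. Within each piece, order the points by the coordinate $u_1$. Cut the circle into $m$ equal arcs with a uniformly random offset. This defines a semialgebraic equipartition.

A piece $C$ is cut at most once, by a hyperplane $\{u_1=b\}$, and this happens with probability at most $m\beta=1/d$. The divergence theorem for the field $e_1$ on $C\cap\{u_1<b\}$ bounds the area of the cut by
$$\operatorname{Per}_\gamma(C)+\int_C|u_1|\,d\gamma.$$
These bounds sum to at most $2P_0+1$. Some offset therefore gives
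$$P(\mathcal A)\le P_0+\frac{2P_0+1}d\le(1+o(1))\sqrt{\frac{(1+\delta)dJ}2}.$$
Letting $\delta\to0$ completes the proof. ∎
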